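# On the Exact Stability Threshold of Diffusion Models Retrained on their own Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion and flow models produce a growing share of the images on which their successors are trained. Keeping enough real data is known to stabilize this loop for maximum likelihood estimators. Diffusion models, however, are trained by regression and sampled by a separate procedure. We determine how much real data they need. Let $\eta$ be the stochasticity of the sampler, with $\eta=1$ for the reverse SDE and $\eta=0$ for the probability flow ODE. Under the likelihood weighting of the denoising loss, the critical fraction of real data is
$$\Big(\frac{1-\eta}{1+\eta}\Big)^2 .$$
It does not depend on the data distribution, the dimension or the noise horizon. Above it, retraining is locally stable for every analytic network that contains the true score, with no Hessian condition and with finite-sample guarantees. Below it, a one-parameter model containing the true score is unstable even with infinite data. For deterministic samplers under any weighting, and for the DDPM and EDM losses under any $\eta$, no real-data fraction below one is safe for all architectures.

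## 1 Introduction

Generative models are trained on data collected from the web, and their outputs return to the web. Training only on such outputs degrades a model (Shumailov et al., 2024; Alemohammad et al., 2024). The standard remedy is to keep real data in the training set. Bertrand et al. (2024) justified it by proving that iterated maximum likelihood is locally stable when the ratio $\lambda$ of synthetic to real data is small enough ($\lambda<1/2$ for an exact model). They tested this on diffusion and flow models, and asked whether a condition of this kind is necessary.

Those models are not maximum likelihood estimators. A learned score field is in general not the score of the distribution it generates, so a network retrained on its own samples is asked to fit a field different from itself. Later analyses bound the drift of the loop in terms of the score error made in each round. For a fixed architecture, that error is itself driven by the error of the previous round, and the strength of this feedback decides stability. This leads to the question:

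> *How much real data does a diffusion model need for retraining to be stable, whatever its architecture?*

**Our Contributions.** We show that one round of training and sampling multiplies a small error by at most $(1+\eta)^2/(4\eta)$, and that this constant is sharp for every data distribution in our setting. The critical ratio is therefore $\lambda_c=4\eta/(1-\eta)^2$.

| Sampler stochasticity $\eta$ | $1$ | $1/2$ | $1/5$ | $1/10$ | $0$ |
|---|---|---|---|---|---|
| Critical ratio $\lambda_c$ | $\infty$ | $8$ | $5/4$ | $40/81$ | $0$ |
| Critical real fraction | $0$ | $1/9$ | $4/9$ | $81/121$ | $1$ |

In summary:

- We prove stability for $\lambda<\lambda_c$, allowing approximation error, optimization error and singular networks (Theorems 1 and 2).
- We prove instability for $\lambda>\lambda_c$. With deterministic samplers or the usual training losses, instability can occur for every $\lambda>0$ (Theorem 3).
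- With one finite real dataset reused in every round, the stable loop keeps the parametric rate up to a logarithm (Theorem 4).

## 2 Iterative Retraining of Diffusion Models

**Notation and convention.** The data distribution is $p=\nu*\mathcal N(0,\sigma^2I_d)$, where $\nu$ is any compactly supported law and $\sigma>0$ is arbitrarily small. Fix $T<\infty$. Let $X_t=X_0+W_t$, where $X_0\sim p$ and $W$ is a Brownian motion, and let $p_t$ be the density of $X_t$. The true score $s^\star(t,\cdot)=\nabla\log p_t$ is smooth, and its spatial derivatives of each positive order are bounded. Other Gaussian noising schemes reduce to this one by rescaling space and time (Karras et al., 2022).

We describe a model $s^\star+v$ by its error field $v$. A *weighting* is a bounded continuous function $w:(0,T]\to(0,\infty)$. We set
$$\|v\|_w^2=\int_0^Tw(t)\,\mathbb E|v(t,X_t)|^2dt,\qquad |v|_\infty=\sqrt T\,\sup_{t,x}|v(t,x)|,$$
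and write $\|v\|$ when $w\equiv1$. The norm of $L^2(p)$ is $\|\cdot\|_2$. The error of a distribution $q$ is $\chi(q)=\|dq/dp-1\|_2$, which dominates total variation. The synthetic fraction is $\beta=\lambda/(1+\lambda)$.

### 2.1 Preliminaries

**Training.** Up to a term independent of $v$, the denoising score matching loss at a data point $x$ is
$$\ell_v(x)=\int_0^Tw(t)\,\mathbb E\big[|v|^2+2v\cdot(s^\star+W_t/t)\big]dt, \tag{1}$$
with the fields evaluated at $(t,x+W_t)$. Let $L_q(v)=\mathbb E_q\ell_v$. Given a class $\mathcal M$ of error fields, a *$\xi$-fit to $q$* is any $v\in\mathcal M$ with $L_q(v)\le\inf_{\mathcal M}L_q+\xi^2$.

The choice $w\equiv1$ is the likelihood weighting (Y. Song et al., 2021). In continuous time, the simple DDPM loss (Ho et al., 2020) has $w(t)\asymp t$ near zero. The EDM weighting (Karras et al., 2022) vanishes there faster than any power.

**Sampling.** Let $\eta\ge0$ and $c=(1+\eta^2)/2$. Draw $Y_T\sim p_T$ and solve, in the reverse time $\tau=T-t$,
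$$dY=c\,(s^\star+v)(t,Y)\,d\tau+\eta\,dB_\tau . \tag{2}$$
We index $Y$ by the noise level $t$ and denote the law of the output $Y_0$ by $p_v$. The *exact sampler*, $v=0$, has $Y_t\sim p_t$ for every $\eta$. Equation (2) is the continuous-time DDIM family (J. Song et al., 2021). The case $\eta=0$ also covers flow matching with independent Gaussian noise (Lipman et al., 2023).

> **Algorithm 1 (iterative retraining, after Bertrand et al., 2024).** Draw $n$ real points once, and let $v_0$ be a $\xi$-fit to them. For $k=0,1,\dots$, draw $\lfloor\lambda n\rfloor$ new points from $p_{v_k}$. Let $v_{k+1}$ be a $\xi$-fit to these points together with the real ones.

In *population retraining*, $v_{k+1}$ is a $\xi$-fit to $(1-\beta)p+\beta p_{v_k}$. We call it *exact* when $\xi=0$.

### 2.2 Warm-up with a Gaussian

Take $p=\mathcal N(0,1)$ and the one-parameter model $v=\theta a(t)$, $\theta\in\mathbb R$, which contains the true score. Assuming the integrals converge, define
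$$G=\frac{\int_0^Tc\,a\,(1+t)^{-c}dt\;\int_0^Tw\,a\,(1+t)^{-1}dt}{\int_0^Tw\,a^2dt}.$$

**Proposition 1 (Gaussian Divergence).** *After an exact fit to data with mean $\bar x$, the model generates $\mathcal N(G\bar x,1)$. Moreover:*

1. *If $\beta G>1$, the generated mean in Algorithm 1 with $\xi=0$ diverges geometrically, almost surely.*
2. *If $G>1$ and synthetic batches of size $n$ are accumulated instead of replaced, it diverges at rate $k^{G-1}$, almost surely.*
3. *If $w\equiv1$ and $\eta>0$, then $\sup_aG\to(1+\eta)^2/(4\eta)$ as $T\to\infty$.*

The proof is in Appendix A. For a natural example, let $\theta$ be the output bias of a noise-prediction network, trained with the noise-prediction loss and the cosine schedule. Then $a=t^{-1/2}$ and $w=\sqrt t/(1+t)$, so
$$G_{\eta=1}=\frac T{1+T},\qquad G_{\eta=0}=\frac T{1+T}\cdot\frac{\operatorname{arsinh}\sqrt T}{2\arctan\sqrt T}.$$
At $\sqrt T=80$ we get $G_{\eta=0}\approx1.63$. The same model and loss are thus stable for every $\lambda$ with the SDE, and diverge for $\lambda\ge1.6$ with the ODE.

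## 3 Stability of Iterative Retraining

Near an exact model, maximum likelihood acts on density perturbations as an orthogonal projection, so it cannot enlarge them. In a diffusion model, the score errors that the data excite most need not be those to which the sampler responds most. The angle between these two families of errors sets the threshold. We treat infinite samples first and finite samples afterwards.

### 3.1 Iterative Retraining under no Statistical Error

Neural networks have singular Hessians, so we replace strong convexity by a condition in function space. Call $\mathcal M$ *$(\delta,\rho)$-star-shaped at $v^\circ\in\mathcal M$* if every $v\in\mathcal M$ with $\|v-v^\circ\|_w\le\rho$ satisfies:

- $|v-v^\circ|_\infty\le\delta$;
- for each $u\in[0,1]$, some $\tilde v\in\mathcal M$ has $\|\tilde v-v^\circ-u(v-v^\circ)\|_w\le\delta\|v-v^\circ\|_w$.

**Assumption 1.** *The fields in $\mathcal M$ are continuous and satisfy $|v|_\infty\le K$, where $K\ge1$. The class is $(\delta,\rho)$-star-shaped at some $v^\circ$ with $|v^\circ|_\infty\le\delta$. We write $\varepsilon=\|v^\circ\|_w$.*

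Only the true score has to be approximated. We assume nothing about the scores of the mixtures met during retraining.

Let $C_b$ be the Banach space of bounded continuous fields. Call $\mathcal M$ *analytic* if it is the image of a closed Euclidean ball under a $C_b$-valued map that is real-analytic near the ball. This covers any network built from analytic layers, such as tanh, SiLU, GELU and softmax attention, applied to a bounded continuous embedding of $(t,x)$ and added to the skip term $-x/(\sigma^2+t)$.

**Proposition 2 (Networks are Locally Star-shaped).** *Let $\mathcal M$ be analytic, or a compact convex subset of $C_b$. For every $v^\circ\in\mathcal M$ and $\delta>0$, there is $\rho>0$ such that $\mathcal M$ is $(\delta,\rho)$-star-shaped at $v^\circ$.*

The proof is in Appendix B. For $\eta>0$ and a weighting with $1\le w\le\kappa$, define
$$N=\frac{1+\eta^2}{2\eta},\qquad \Gamma=\frac{1+N\sqrt\kappa}2 .$$
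For the likelihood weighting, $\Gamma=(1+\eta)^2/(4\eta)$.

**Theorem 1 (Amplification in One Round).** *Let $\eta>0$, $1\le w\le\kappa$ and $\Gamma'>\Gamma$. There are $\delta,C>0$, depending only on $(\eta,\kappa,\Gamma')$, with the following property. Under Assumption 1, if $CK(\chi(q)+\varepsilon+\xi)\le\rho$, then every $\xi$-fit $v$ to $q$ satisfies*
$$\chi(p_v)\le\Gamma'\chi(q)+C(\varepsilon+\xi).$$

**Theorem 2 (Stability of Iterative Retraining).** *Let $\eta>0$, $1\le w\le\kappa$ and $\beta\Gamma<\gamma<1$. There are $\delta,C>0$, depending only on $(\eta,\kappa,\lambda,\gamma)$, with the following property. Under Assumption 1, if $CK(\chi(p_{v_0})+\varepsilon+\xi)\le\rho$, then population retraining satisfies*
$$\chi(p_{v_k})\le\gamma^k\chi(p_{v_0})+C(\varepsilon+\xi)\qquad\text{for all }k\ge0 .$$

Both proofs are in Appendix C. The distribution $q$ in Theorem 1 is arbitrary, so the bound also applies to pools that mix several generations or several models.

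For the converse, let $\mathcal T=C_c^\infty((0,T)\times\mathbb R^d;\mathbb R^d)$. Call a class containing $0$ *unstable* if there is $c_0>0$ such that exact population retraining, started from suitable $v_0$ with $|v_0|_\infty$ arbitrarily small, reaches $\mathrm{TV}(p_{v_k},p)\ge c_0$ for some $k$.

**Theorem 3 (Instability).** *Let $\lambda>0$, and suppose that one of the following holds:*

- *(a) $\eta>0$, $w$ has a positive limit at $0$, and $\lambda>4\eta/(1-\eta)^2$;*
- *(b) $\int_0^Tdt/w(t)=\infty$, with any $\eta\ge0$;*
- *(c) $\eta=0$, with any weighting.*

*Then for every $p$ and every finite-dimensional space $V\subset\mathcal T$, there is $\phi\in\mathcal T$ such that $V\oplus\mathbb R\phi$ is unstable. So is every closed ball around $0$ in this space.*

The proof is in Appendix D. The choice $V=\{0\}$ gives a one-parameter model that contains the true score and has a strongly convex quadratic loss. The general statement shows that capacity alone gives no protection: however large $V$ is, one more feature can destabilize it. Case (b) includes the DDPM and EDM losses. A Lipschitz weighting either has a positive limit at $0$ or satisfies (b), so none improves on the threshold of $w\equiv1$.

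Proposition 2 with $v^\circ=0$, Theorem 2 and Theorem 3 together give the threshold.

**Corollary 1 (Exact Threshold).** *Let $w\equiv1$ and $\lambda_c=4\eta/(1-\eta)^2\in[0,\infty]$. For every $p$, $d$ and $T$:*

- *If $0<\lambda<\lambda_c$, then for every analytic or compact convex class containing the true score, exact population retraining started near $p$ converges geometrically to $p$.*
- *If $\lambda>\lambda_c$, then some one-parameter class that is analytic, compact and convex, and contains the true score, is unstable.*

### 3.2 Iterative Retraining under Statistical Approximation Error

We now return to Algorithm 1, with measurably chosen fits.

**Assumption 2.** *There is $D\ge1$ such that, for all $r\in(0,1]$, the class $\mathcal M$ has an $r$-net for $|\cdot|_\infty$ with at most $(e/r)^D$ elements.*

Every analytic class satisfies this for some $D$, being a Lipschitz image of a ball.

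**Theorem 4 (Finite-sample Stability).** *Let $\eta>0$, $1\le w\le\kappa$ and $\beta\Gamma<1$. Suppose that Assumptions 1 and 2 hold with a sufficiently small $\delta=\delta(\eta,\kappa,\lambda)$. For $n\ge3$, $\bar k\ge1$ and $\zeta\in(0,1)$, put*
$$\Delta=\varepsilon+\xi+\sqrt{D/n}\,\log(n\bar k/\zeta).$$
*There are $c_0,C>0$, depending only on $(p,T,\eta,\kappa,\lambda,K,\rho)$, such that if $\Delta\le c_0$, then with probability at least $1-\zeta$,*
$$\max_{k\le\bar k}\chi(p_{v_k})\le C\Delta .$$

The proof is in Appendix E. No condition on the initialization is needed. For the reverse SDE with the likelihood weighting, the theorem applies at every finite $\lambda$.

## 4 Related Work

**Generative Models trained on Synthetic Data.** We use the loop of Bertrand et al. (2024), whose sufficient condition was improved by Ferbach et al. (2024). Accumulating data prevents divergence in linear regression and regular likelihood models (Gerstgrasser et al., 2024; Dey and Donoho, 2024). Hardt (2026) shows that a small real fraction stabilizes population cross-entropy retraining when the model reproduces its training distribution. Proposition 1 and Theorem 3 show that these conclusions do not carry over to score matching in general.

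**Self-consuming Diffusion Models.** Fu et al. (2024) bound the total variation error for a one-hidden-layer score network. Wang et al. (2026) derive rates under contamination from a learner's baseline rate. Closest to our work, Khelifa et al. (2026a) bound the $\chi^2$ drift under the reverse SDE by a discounted sum of per-round score errors. Their proof conditions the Girsanov martingale on the output, which is the operator $R_1$ of Appendix C. Khelifa et al. (2026b) identify the limit caused by early stopping. In those two papers the score errors are inputs. Here they are determined by training a fixed class, and this produces the threshold.

**Choice of Sampler.** Cao et al. (2023) derived the first-order response of (2) to a score error, which is the operator $S$ of Appendix D. It is known that score matching controls stochastic samplers but does not by itself control the ODE (Y. Song et al., 2021; Lu et al., 2022; Albergo et al., 2023; Cont, 2026). These results concern a single generation.

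**Projected Fixed-point Iterations.** Our dichotomy is analogous to the one between on-policy and off-policy temporal-difference learning (Tsitsiklis and Van Roy, 1997), where projecting in the wrong norm causes divergence. Lemma C.2 uses the inequality of Buzano (1974). Proposition 2 uses resolution of singularities in the manner of Watanabe (2009).

## 5 Conclusion and Open Questions

The amount of real data that makes retraining safe for all architectures depends on the loss and the sampler together. Under the likelihood weighting, the critical real fraction is exactly $((1-\eta)/(1+\eta))^2$.

Our stability results are local, and we do not decide the case $\lambda=\lambda_c$. Sampling is in continuous time and starts from $p_T$, and the noise in the loss is integrated exactly. Theorem 3 is a worst-case statement whose proof uses arbitrarily small noise levels, although Proposition 1 shows the same mechanism for an ordinary bias parameter. We ran no experiments. It remains open how closely trained networks approach the worst case, and what the exact threshold is for a discretized sampler.

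## A Proof of Proposition 1

Here $s^\star=-x/(1+t)$, so (1) equals $\theta^2\int wa^2-2\theta x\int wa/(1+t)$. The fit is therefore
$$\theta=\bar x\,\frac{\int wa/(1+t)}{\int wa^2}.$$
Equation (2) is linear, and the error $\theta a$ translates its output by $c\theta\int a(1+t)^{-c}$. This gives $\mathcal N(G\bar x,1)$.

1. The generated means satisfy $\mu_{k+1}=G((1-\beta)\bar x+\beta\mu_k+\beta Z_k)$, where $\bar x$ is the real sample mean and the $Z_k$ are i.i.d. centered Gaussians. (If $\lambda n$ is not an integer, read $\beta$ as the actual synthetic fraction, here and in the statement.) If $\beta G>1$, then $\mu_k/(\beta G)^k$ converges almost surely to a nondegenerate Gaussian variable, which is almost surely nonzero.

2. The pool mean satisfies $A_k=((k+G)A_{k-1}+Z_k)/(k+1)$. Put $\pi_k=\prod_{i=1}^k\frac{i+G}{i+1}\asymp k^{G-1}$. Then $A_k/\pi_k=A_0+\sum_{i\le k}Z_i/((i+1)\pi_i)$, which again converges almost surely to a nondegenerate Gaussian variable.

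3. In a real Hilbert space, the operator $(f\otimes g+g\otimes f)/2$ has its nonzero eigenvalues among
$$\tfrac12\big(\langle f,g\rangle\pm\|f\|\|g\|\big), \tag{3}$$
with eigenvectors $f/\|f\|\pm g/\|g\|$. Apply this in $L^2(0,T)$ to $f=c(1+t)^{-c}$ and $g=(1+t)^{-1}$. As $T\to\infty$, we have $\langle f,g\rangle\to1$, $\|g\|\to1$ and $\|f\|\to c/\eta$. Hence $\sup_aG\to(1+c/\eta)/2=(1+\eta)^2/(4\eta)$. ∎

## B Proof of Proposition 2

Translate so that $v^\circ=0$. In both cases $\mathcal M$ is compact in $C_b$. Since $w$ and $p_t$ are positive, $\|\cdot\|_w$ is a continuous norm on $C_b$. Hence $\|v\|_w\to0$ within $\mathcal M$ implies $|v|_\infty\to0$. This proves the first condition, and the second is immediate for convex classes.

Let $\mathcal M=\{v_\theta:|\theta|\le R\}$ be analytic. If the second condition fails for every $\rho$, there are $\theta_j$ and $u_j\in[0,1]$ violating it with $0<\|v_{\theta_j}\|_w\to0$. Passing to a subsequence, $\theta_j\to\theta_\infty$ and $v_{\theta_\infty}=0$.

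We use Hironaka's theorem as stated by Atiyah (1970):

> If $f\not\equiv0$ is real-analytic near a point, there are a neighborhood $U$ of that point, an analytic manifold $\tilde U$ and a proper analytic map $\pi:\tilde U\to U$ with two properties. The map $\pi$ is an isomorphism over $\{f\ne0\}$. In suitable coordinates centered at any point of $\tilde U$, $f\circ\pi$ is a monomial times a nonvanishing analytic function.

Apply it at $\theta_\infty$ to $f(\theta)=\|v_\theta\|_w^2(R^2-|\theta|^2)$. The map $\pi$ is proper with dense image, so it is onto. Lift $\theta_j$ to $z_j$, pass to a convergent subsequence, and center the coordinates at the limit.

By unique factorization of analytic germs, each of the two factors of $f\circ\pi$ is a monomial times a unit. The first is nonnegative, so $\|v_{\pi(z)}\|_w\asymp|z^\alpha|$ for a multi-index $\alpha\ne0$. It follows that $\partial_i^lv_{\pi(z)}$ vanishes on $\{z_i=0\}$ for $l<\alpha_i$. The $C_b$-valued Taylor series is therefore divisible by $z^\alpha$:
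$$v_{\pi(z)}=z^\alpha A(z),\qquad A\text{ analytic},\quad A(0)\ne0 .$$

Pick $i$ with $\alpha_i\ge1$, and obtain $z_j'$ by multiplying the $i$-th coordinate of $z_j$ by $u_j^{1/\alpha_i}$. This keeps $R^2-|\pi|^2$ nonnegative, so $v_{\pi(z_j')}\in\mathcal M$. Moreover,
$$v_{\pi(z_j')}-u_jv_{\theta_j}=u_jz_j^\alpha\big(A(z_j')-A(z_j)\big)=o(\|v_{\theta_j}\|_w).$$
This contradicts the choice of $\theta_j$ and $u_j$. ∎

## C Proof of Theorems 1 and 2

We first compute the angle between the linear responses of training and sampling (Lemmas C.1 and C.2). We then control the nonlinear terms (Lemma C.3).

Here $Y$ is the exact sampler, and stochastic integrals are Itô integrals in $\tau$. For $g\in C_b^\infty(\mathbb R^d)$, let $g^\eta_t(x)=\mathbb E[g(Y_0)\mid Y_t=x]$. The drift has bounded spatial derivatives and the noise is additive. So $g_t^\eta$ has bounded spatial derivatives and solves
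$$\partial_tg^\eta_t=\tfrac{\eta^2}2\Delta g_t^\eta+c\,s^\star\cdot\nabla g_t^\eta . \tag{4}$$
For $\eta=1$, the process $Y$ has the law of $X$ (Haussmann and Pardoux, 1986). Thus $g^1_t(x)=\mathbb E[g(X_0)\mid X_t=x]$, and $p_tg^1_t$ solves the heat equation.

For $\eta>0$, define
$$R_\eta v=\mathbb E\Big[\int v(t,Y_t)\cdot dB\;\Big|\;Y_0\Big]\in L^2(p),\qquad P_\eta g=g_T^\eta\in L^2(p_T).$$
Both are contractions, where fields carry the unweighted norm $\|\cdot\|$. Adjoints refer to this norm.

**Lemma C.1.** *For $g\in C_b^\infty$, we have $R_\eta^*g=\eta\nabla g^\eta_t$. Moreover,*
$$R_\eta R_\eta^*=I-P_\eta^*P_\eta,\qquad N\,R_\eta R_1^*=I-P_\eta^*P_1 .$$

*Proof.* Itô's formula and (4) give $g(Y_0)=g^\eta_T(Y_T)+\eta\int\nabla g_t^\eta\cdot dB$. The Itô isometry yields the first two claims.

For the third, take $h\in C_b^\infty$ and put $u_t=p_th_t^1$. Integration by parts, justified by the Gaussian tails of $u_t$ and its derivatives, gives
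$$\frac d{dt}\int g_t^\eta u_t=c\int(u_ts^\star-\nabla u_t)\cdot\nabla g_t^\eta=-c\int p_t\,\nabla h^1_t\cdot\nabla g_t^\eta .$$
Integrating over $[0,T]$ gives
$$\langle g,h\rangle-\langle P_\eta g,P_1h\rangle=\frac c\eta\langle R_\eta^*g,R_1^*h\rangle .$$
Since $c/\eta=N$, the claim follows by density. ∎

**Lemma C.2.** *If $1\le w\le\kappa$, then $N\|R_\eta v\|_2\,\|R_1(wv)\|_2\le\Gamma\|v\|_w^2$.*

*Proof.* Take unit vectors $g,h\in L^2(p)$. Put $f_1=R_\eta^*g/w$, $f_2=R_1^*h$, $a=\|P_\eta g\|$ and $b=\|P_1h\|$. By Lemma C.1,
$$\|f_1\|_w\|f_2\|_w\le\sqrt{\kappa(1-a^2)(1-b^2)}\le\sqrt\kappa\,(1-ab),\qquad N|\langle f_1,f_2\rangle_w|\le1+ab .$$
Using (3) and then $N\sqrt\kappa\ge1$,
$$N\langle R_\eta v,g\rangle\langle R_1(wv),h\rangle=N\langle v,f_1\rangle_w\langle v,f_2\rangle_w\le\frac{N\sqrt\kappa(1-ab)+1+ab}2\|v\|_w^2\le\Gamma\|v\|_w^2 .$$
Take the supremum over $g$ and $h$. ∎

Split (1) into its quadratic and linear parts, $\ell_v=Q_v-2Fv$, where $Q_v(x)=\int w\,\mathbb E|v(t,x+W_t)|^2dt$.

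**Lemma C.3.** *Let $v$ be bounded.*

1. *For any weighting, $Fv=R_1(wv)$.*
2. *If $w\le\kappa$, then $\|Q_v\|_2\le\sqrt\kappa\,|v|_\infty\|v\|_w$.*
3. *If $\eta>0$ and $N|v|_\infty\le1/2$, then $\chi(p_v)\le N\|R_\eta v\|_2+2N^2|v|_\infty\|v\|$.*

*Proof.* (1) Differentiating Bayes' formula gives
$$\nabla h_t^1(y)=-\mathbb E\big[h(X_0)\,(W_t/t+s^\star(t,y))\mid X_t=y\big].$$
Hence $\langle h,Fv\rangle=\langle R_1^*h,wv\rangle$ for all $h\in C_b^\infty$.

(2) We have $0\le Q_v\le\kappa|v|_\infty^2$ and $\mathbb E_pQ_v=\|v\|_w^2$.

(3) The drift perturbation in (2) is $\eta Nv$. By Girsanov's theorem, $dp_v/dp=\mathbb E[Z_{\rm end}\mid Y_0]$, where $Z$ is the stochastic exponential of $N\int v\cdot dB$. Let $r<\infty$ be the $L^2$ norm of
$$Z_{\rm end}-1=N\int v\cdot dB+N\int(Z-1)v\cdot dB .$$
Since $Z-1$ is a martingale, the last term has norm at most $N|v|_\infty r\le r/2$. Hence $r\le2N\|v\|$, and that term has norm at most $2N^2|v|_\infty\|v\|$. Now condition on $Y_0$. ∎

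**Proof of Theorem 1.** Take $\delta\le1/(4N)$. Write $dq/dp=1+h$, and put
$$y=R_1^*h,\qquad x=\sqrt\kappa\,\chi(q),\qquad z=x+\varepsilon+\xi .$$
Then $\|y\|_w\le x$. Functions in the range of $R_1$ have mean zero. So by Lemma C.3, every bounded field $f$ satisfies
$$\big|L_q(f)-\|f\|_w^2+2\langle f,y\rangle_w\big|=|\langle h,Q_f\rangle|\le x\,|f|_\infty\|f\|_w . \tag{5}$$

*Step 1: localization.* The inequality $L_q(v)\le L_q(v^\circ)+\xi^2$ and (5) give
$$\|v\|_w^2-(2+K)x\|v\|_w\le\varepsilon^2+(2+K)x\varepsilon+\xi^2 .$$
Therefore $\|v\|_w\le(2+K)x+\varepsilon+\xi$. For $C$ large, the hypothesis gives $\|v-v^\circ\|_w\le\rho/2$, and hence $|v|_\infty\le2\delta\le1$. Repeating the estimate with $1$ in place of $K$ shows that $\|v\|_w$ and $\|v-v^\circ\|_w$ are at most $3z$.

*Step 2: comparison with a shrunken model.* Let $\tilde v\in\mathcal M$ be given by star-shapedness with $u=1-\sqrt\delta$. Then $\|\tilde v-v^\circ\|_w\le\rho$, so $|\tilde v|_\infty\le2\delta$. Also,
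$$\|\tilde v-(1-\sqrt\delta)v\|_w\le\sqrt\delta\,\varepsilon+3\delta z .$$
By (5), with absolute implied constants,
$$-\xi^2\le L_q(\tilde v)-L_q(v)=-2\sqrt\delta\big(\|v\|_w^2-\langle v,y\rangle_w\big)+O\big(\delta z^2+\sqrt\delta\,\varepsilon z\big).$$
We have $\sqrt\delta\,\varepsilon z\le\delta z^2+\varepsilon^2$ and $\langle v,y\rangle_w=\langle R_1(wv),h\rangle$. Hence, for an absolute constant $C_0$,
$$\|v\|_w^2\le\chi(q)\|R_1(wv)\|_2+r^2,\qquad r:=C_0\big(\delta^{1/4}z+\delta^{-1/4}(\varepsilon+\xi)\big). \tag{6}$$

*Step 3: amplification.* We claim that $N\|R_\eta v\|_2\le\Gamma\chi(q)+Nr$. Recall that $\|R_\eta v\|_2\le\|v\|_w$, so the claim is clear if $\|v\|_w\le r$. Otherwise, multiply (6) by $N\|R_\eta v\|_2/\|v\|_w^2$ and apply Lemma C.2.

Lemma C.3 now gives
$$\chi(p_v)\le\Gamma\chi(q)+Nr+12N^2\delta z .$$
Choose $\delta$ so that $\sqrt\kappa\,(NC_0\delta^{1/4}+12N^2\delta)\le\Gamma'-\Gamma$, and then choose $C$ large. ∎

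**Proof of Theorem 2.** We have $\chi((1-\beta)p+\beta p_v)=\beta\chi(p_v)$. Theorem 1 with $\Gamma'=\gamma/\beta$ gives
$$\chi(p_{v_{k+1}})\le\gamma\chi(p_{v_k})+C'(\varepsilon+\xi)$$
whenever its smallness condition holds. By induction,
$$\chi(p_{v_k})\le\gamma^k\chi(p_{v_0})+\frac{C'(\varepsilon+\xi)}{1-\gamma}.$$
For $C$ large, this bound preserves the smallness condition at every step. ∎

## D Proof of Theorem 3

Let $\mathcal D_t\phi=-\operatorname{div}\phi-\phi\cdot s^\star(t,\cdot)$, so that $\mathbb E_{p_t}[g\,\mathcal D_t\phi]=\mathbb E_{p_t}[\phi\cdot\nabla g]$. For $\phi,\psi\in\mathcal T$ and any $\eta\ge0$, define
$$S\phi=c\int_0^T\mathbb E[\mathcal D_t\phi(Y_t)\mid Y_0]\,dt,\qquad J(\phi,\psi)=\langle S\phi,F\psi\rangle_{L^2(p)} .$$
Gaussian integration by parts in (1) gives
$$F\psi=\int_0^Tw(t)\,\mathbb E[\mathcal D_t\psi(X_t)\mid X_0]\,dt .$$
Also $\langle S\phi,g\rangle=c\int\mathbb E_{p_t}[\phi\cdot\nabla g_t^\eta]\,dt$, so $S=NR_\eta$ when $\eta>0$.

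**Lemma D.1.** *Let $e_1,\dots,e_l\in\mathcal T$ be $w$-orthonormal. If the matrix $(\beta J(e_j,e_i))_{ij}$ has spectral radius greater than one, then their span, and every closed ball around $0$ in it, is unstable.*

*Proof.* For $v_\theta=\sum\theta_ie_i$, the loss is
$$L_q(v_\theta)=\theta^\top M(q)\theta-2\sum_i\theta_i\mathbb E_qFe_i .$$
Here $M(q)\succeq0$ is linear in $q$, $M(p)=I$ and $\mathbb E_pFe_i=0$. Exact retraining is therefore the map
$$\mathcal G(\theta)=\beta\big((1-\beta)I+\beta M(p_{v_\theta})\big)^{-1}\big(\mathbb E_{p_{v_\theta}}Fe_i\big)_i .$$
All these expectations are of $C_b^\infty$ functions. The solution $Y^\theta$ of (2) is smooth in $\theta$, with deterministic local bounds on its derivatives. So $\mathcal G$ is smooth, $\mathcal G(0)=0$, and
$$|\mathcal G(\theta)|\le C\,\mathrm{TV}(p_{v_\theta},p). \tag{7}$$

Applying Itô's formula to $g_t^\eta(Y^\theta_t)$ gives
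$$\mathbb E_{p_{v_\theta}}g-\mathbb E_pg=c\int_0^T\mathbb E\big[(v_\theta\cdot\nabla g_t^\eta)(t,Y_t^\theta)\big]dt=\langle Sv_\theta,g\rangle+O(|\theta|^2).$$
Thus the given matrix is the Jacobian of $\mathcal G$ at $0$.

A fixed point of a smooth map whose Jacobian has an eigenvalue of modulus greater than one is Lyapunov unstable. So for every small $r>0$, there are orbits starting arbitrarily near $0$ that leave $\{|\theta|<r\}$. By (7), just before the first exit the total variation distance is at least $r/C$. For $r$ small, constraining the fit to a given ball does not alter the orbit before that exit. ∎

**Case (a).** Rescale $w$ so that $w(0)=1$. Then $\|\cdot\|_w$ is equivalent to $\|\cdot\|$, and $J(\phi,\psi)=N\langle R_\eta\phi,R_1(w\psi)\rangle$ is a bounded form. Let
$$h_j(x)=\sqrt2\cos(jx_1),\qquad\phi_j=R_\eta^*h_j+R_1^*h_j .$$

For $t>0$, the law of $Y_0$ given $Y_t$ has a Lebesgue density. The Riemann–Lebesgue lemma and dominated convergence give $\|h_j\|_2\to1$ and $\|(h_j)_t^\eta\|_{L^2(p_t)}\to0$. The same holds with $\eta=1$. Taking $t=T$ and using Lemma C.1,
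$$R_\eta\phi_j=(1+\tfrac1N)h_j+o(1),\qquad R_1\phi_j=(1+\tfrac1N)h_j+o(1),\qquad\|\phi_j\|^2\to2+\tfrac2N .$$

By the Itô isometry, the restriction of $R_\eta^*h_j$ to $[t,T]$ has norm at most $\|(h_j)^\eta_t\|_{L^2(p_t)}$, and likewise for $R_1^*h_j$. So the mass of $\phi_j$ concentrates at $t=0$. In particular, $\phi_j\to0$ weakly and $\|(w-1)\phi_j\|\to0$. Hence
$$\frac{J(\phi_j,\phi_j)}{\|\phi_j\|_w^2}\longrightarrow\frac{N(1+1/N)^2}{2+2/N}=\frac{(1+\eta)^2}{4\eta}.$$

Approximate $\phi_j$ within $1/j$ by an element of $\mathcal T$. Subtract its $w$-orthogonal projection on $V$, which tends to zero, and normalize to obtain $\psi_j$. By weak convergence, the matrix of $J$ on $V\oplus\mathbb R\psi_j$ converges to a block diagonal matrix with last entry $(1+\eta)^2/(4\eta)$. The hypothesis on $\lambda$ says that this entry exceeds $1/\beta$. By continuity of eigenvalues, Lemma D.1 applies for large $j$.

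**Reduction for (b) and (c).** It suffices to find $\phi_j\in\mathcal T$ with
$$\|\phi_j\|_w=O(1),\qquad J(\phi_j,\phi_j)\to\infty,\qquad J(\phi_j,e)=o\big(J(\phi_j,\phi_j)\big)\ \text{ for all }e\in V. \tag{8}$$
Indeed, let $\Pi$ be the $w$-orthogonal projection on $V$, and put $\psi_j=\phi_j-\Pi\phi_j$. Then
$$J(\psi_j,\psi_j)=J(\phi_j,\phi_j)-J(\phi_j,\Pi\phi_j)-J(\Pi\phi_j,\psi_j).$$
The last term is bounded because $\|F\psi\|_2\le(\sup w)^{1/2}\|\psi\|_w$. Hence $J(\psi_j,\psi_j)\to\infty$ while $\|\psi_j\|_w$ stays bounded. The trace of $J$ on $V\oplus\mathbb R\psi_j$ thus tends to infinity. The dimension is fixed, so the spectral radius does too, and Lemma D.1 applies.

**Case (b).** The image of $C_c^\infty(\mathbb R^d;\mathbb R^d)$ under $\mathcal D_0$ is infinite-dimensional. Choose $b$ in this space such that $h=\mathcal D_0b$ is nonzero and orthogonal to $FV$. By bounded convergence,
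$$A_t=\mathbb E[\mathcal D_tb(Y_t)\mid Y_0]\quad\text{and}\quad A'_t=\mathbb E[\mathcal D_tb(X_t)\mid X_0]$$
both tend to $h$ in $L^2(p)$ as $t\to0$. Fix $t_0$ such that $\langle A_t,A'_{t'}\rangle\ge\|h\|_2^2/2$ for $t,t'\le t_0$.

Fix a nonzero $a\ge0$ in $C_c^\infty(0,t_0)$. Since $\int_0^{t_0/j}1/w=\infty$, normalized smooth truncations of $1/w$ give functions $a_j\ge0$ in $C_c^\infty(0,t_0/j)$ with $\int wa_j^2\le1$ and $I_j:=\int a_j\to\infty$. Put $\phi_j=(a+a_j)(t)\,b(x)$. Its norm is bounded, and
$$J(\phi_j,\phi_j)\ge\frac c2\|h\|_2^2\,I_j\int wa,\qquad J(\phi_j,e)=c\int(a+a_j)\langle A_t,Fe\rangle\,dt=o(I_j).$$
This proves (8).

**Case (c).** By (b), we may assume $\int_0^T1/w<\infty$. The exact ODE gives $Y_0=\Phi_t(Y_t)$, where the diffeomorphisms $\Phi_t$ are jointly smooth and push $p_t$ to $p$.

Fix a nonzero $\vartheta\in C_c^\infty(\mathbb R^d)$, and put
$$b=(\vartheta(x)\sin(jx_1),0,\dots,0),\qquad h=\mathcal D_0b,\qquad b_t=(\nabla\Phi_t)^{-1}\,b\circ\Phi_t .$$
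Constants below do not depend on $j$. The fields $b_t$ are uniformly bounded and supported in one compact set. Testing against functions $g\circ\Phi_t$ shows that $\mathcal D_tb_t=h\circ\Phi_t$. For $\phi=\alpha(t)b_t$, we therefore have $S\phi=\frac12(\int\alpha)h$ and
$$J(\phi,\phi)=\frac12\int\alpha\;\int w\,\alpha\,m,\qquad m(t):=\mathbb E\big[h(X_0)\,h(\Phi_t(X_t))\big].$$

We need two estimates on $m$.

- Since $h=-j\vartheta\cos(jx_1)+O(1)$, we have $m(0)\ge2c_1j^2$ for large $j$. Also $|h|\le Cj$ and $|(\partial_t+\frac12\Delta)(h\circ\Phi_t)|\le Cj^3$. Itô's formula gives $|m'|\le Cj^4$. Hence $m\ge c_1j^2$ on $[0,t_j]$, where $t_j=c_2/j^2$.
- We have $m(t)=\mathbb E[\mathcal D_0b(X_0)\,\mathcal D_tb_t(X_t)]$. Integrating by parts in both variables moves the derivatives from $b$ and $b_t$ to the heat kernel. Hence $|m|\le C$ on $[T/2,T]$.

Fix $a\ge0$ in $C_c^\infty(T/2,T)$ with $\int a=1$. Normalizing a smooth cutoff gives $a_j\ge0$ in $C_c^\infty(0,t_j)$ with $\int wa_j^2\le1$ and
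$$\int wa_j\ge\frac12\Big(\int_0^{t_j}w\Big)^{1/2}\ge\frac{t_j}2\Big(\int_0^{t_j}\frac1w\Big)^{-1/2},$$
where the last step is Cauchy–Schwarz. Take $\alpha=a+a_j$ and $\phi_j=\alpha b_t$. Then $\|\phi_j\|_w$ is bounded, and $1\le\int\alpha\le1+(\int_0^T1/w)^{1/2}$. Moreover,
$$\int w\,\alpha\,m\ge\frac{c_1c_2}2\Big(\int_0^{t_j}\frac1w\Big)^{-1/2}-C\longrightarrow\infty .$$
Finally, $J(\phi_j,e)=\frac12(\int\alpha)\,\mathbb E_p[b\cdot\nabla Fe]$ is bounded. This proves (8). ∎

## E Proof of Theorem 4

Fix $\Gamma'>\Gamma$ with $\beta\Gamma'<1$, and take $\delta$ from Theorem 1. Let $\Lambda=\log(n\bar k/\zeta)$.

**Lemma E.1.** *Let $\pi$ be $p$ or $p_f$ with $f\in\mathcal M$, and draw at most $(1+\lambda)n$ independent points $x_i$ from $\pi$. For each $a\in(0,1)$, with probability at least $1-\zeta/(2\bar k)$, all $v\in\mathcal M$ satisfy*
$$\frac1n\Big|\sum_i\big(\ell_v(x_i)-\mathbb E_\pi\ell_v\big)\Big|\le a\big(\|v\|_w^2+\chi(\pi)^2\big)+C_a\frac{D\Lambda^2}n .$$

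*Proof.* The score $s^\star$ grows at most linearly and $\mathbb E|W_t|/t$ is integrable. So (1) gives
$$|\ell_v(x)|\le C(1+|x|),\qquad|\ell_v(x)-\ell_{v'}(x)|\le C(1+|x|)\,|v-v'|_\infty .$$
Grönwall's inequality in (2) gives $|Y_0|\le C(1+|Y_T|+\sup|B|)$. Hence the laws $\pi$ are uniformly sub-Gaussian.

Let $\bar\ell_v$ be $\ell_v$ set to zero outside a ball of radius $C\sqrt\Lambda$. For $C$ large, all the points lie in this ball except with probability $\zeta/(4\bar k)$, and the truncation changes each expectation by at most $1/n$.

We have $|\bar\ell_v|\le C\sqrt\Lambda$, and Lemma C.3 gives $\|\bar\ell_v\|_2\le C\|v\|_w$. Therefore
$$\mathbb E_\pi\bar\ell_v^{\,2}\le\|\bar\ell_v\|_2^2+\chi(\pi)\|\bar\ell_v^{\,2}\|_2\le C\sqrt\Lambda\,\big(\|v\|_w^2+\chi(\pi)^2\big).$$
Apply Bernstein's inequality and a union bound over a $1/n$-net. Except with probability $\zeta/(4\bar k)$, the deviation at each net point is at most
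$$C\sqrt{\big(\|v\|_w^2+\chi(\pi)^2\big)D\Lambda^{3/2}/n}+CD\Lambda^{3/2}/n .$$
The arithmetic–geometric mean inequality gives the claim on the net. The Lipschitz bound extends it to $\mathcal M$. ∎

Apply the lemma once to the real data, and to each of the $\bar k$ synthetic batches conditionally on the past. All these events hold together with probability at least $1-\zeta$.

Write $\chi_k=\chi(p_{v_k})$ and $\chi_{-1}=0$. In round $k+1$, let $\hat L$ be the empirical loss and $q$ the corresponding population mixture, so that $\chi(q)\le\beta\chi_k$. For any prescribed $a\le1/2$, the lemma applied with $a/2$ gives
$$|\hat L(v)-L_q(v)|\le a\big(\|v\|_w^2+\chi_k^2\big)+s^2\quad\text{for all }v\in\mathcal M,\qquad s^2=2C_{a/2}D\Lambda^2/n. \tag{9}$$

Suppose that $\hat L(v)\le\hat L(v^\circ)+\xi^2$, or that $L_q(v)\le L_q(v^\circ)$. As in Step 1 of Theorem 1, (5) and (9) give
$$\|v\|_w\le C_1(\chi_k+\varepsilon+\xi+s),$$
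with $C_1$ independent of $a$. This covers $v_{k+1}$ and every competitor relevant to $\inf L_q$. Applying (9) to both shows that $v_{k+1}$ is a $\xi'$-fit to $q$, where
$$\xi'\le C_2\big(\sqrt a\,\chi_k+\varepsilon+\xi+s\big).$$

While $\chi_k$ and $\Delta$ are small enough, Theorem 1 gives
$$\chi_{k+1}\le\big(\beta\Gamma'+C_3\sqrt a\big)\chi_k+C_3(\varepsilon+\xi+s),$$
with $C_3$ independent of $a$. Choose $a$ so that the first coefficient is less than one. Induction from $\chi_{-1}=0$ gives $\chi_k\le C\Delta$ for all $k\le\bar k$. For $c_0$ small, this bound preserves the smallness condition throughout. ∎
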